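\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\Src}{\mathcal{S}}
\newcommand{\la}{\lambda}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title[Controllability to rest of Volterra equations with delays]
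{The Kalman condition and controllability to rest of integro-differential Volterra equations with delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study when a linear integro-differential system with a scalar memory kernel and a scalar delay can be driven to rest. The state operator $A$ is any semigroup generator on a Banach space $X$, and the control operator $B$ may be unbounded. We first show that, unless the kernels reduce to those of a memoryless equation, all smooth states can be driven to rest only if $X\subset BU+ABU+\dots+A^nBU$ for some $n$. For the exceptional kernels which extinguish one scalar mode $z_0$ in finite time, $X$ is replaced here by $(A-z_0)^kX$. We then prove that this Kalman condition is sufficient if the kernels satisfy a scalar B\'ezout identity and the memory kernel is locally of bounded variation for large times. The B\'ezout identity is itself necessary as soon as $BU+\ker A$ is not dense in the extrapolation space. For a class of kernels which includes nondegenerate finite memories and Prony sums, we also characterize open-loop stabilizability at every rate and, for bounded $B$ and kernels locally of bounded variation, controllability to rest of all states in $X$.
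\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

A system with memory which reaches zero does not in general stay there. The natural substitute for null controllability is therefore \emph{controllability to rest}: the state and the control should both vanish from some time on.

In this work we study this property for the delay-integro-differential system
\begin{equation}\label{problem}
\begin{cases}
\dot x(t)=Ax(t)+\displaystyle\int_0^t a(t-s)Ax(s)\,ds+Lx_t+Bu(t),& t\ge0,\\
x(0)=x^0,\quad x_0=\varphi .
\end{cases}
\end{equation}
Here $A$ generates a strongly continuous semigroup $(S(t))_{t\ge0}$ on a complex Banach space $X$, and $B\in\Lin(U,X_{-1})$ for a Banach space $U$. The kernel $a$ is scalar, and $e^{-\gamma t}a(t)$ is integrable for some $\gamma$. We write $x_t=x(t+\cdot)$, and
\[
L\varphi=\int_{[-r,0]}\varphi(\theta)\,d\mu(\theta)
\]
for a complex measure $\mu$.

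For the equation without delay we refer to Pr\"uss \cite{Pr}. El Kadiri, Hadd and Bounit \cite{EHB} treated $a\in W^{1,p}(\R_+)$ together with operator-valued delays in the state, the input and the output. They realized the equation as a regular linear system on a product space, and described its spectrum by means of the characteristic operator $\la-(1+\hat a(\la))A-Le^{\la\cdot}$. This leads to the question of which pairs $(A,B)$ allow such a system to be stopped, and whether the characteristic operator detects them.

In finite dimensions, null controllability of large classes of retarded systems is equivalent to the Hautus test, see \cite{Co}, \cite{OP} and \cite{BRS}. Chaves-Silva, Zhang and Zuazua \cite{CZZ} gave rank conditions for a related notion for ordinary differential equations with memory. In infinite dimensions the known results concern particular equations, and most of them are negative. Ivanov and Pandolfi \cite{IP} discovered that zeros of the transformed kernel prevent controllability to rest of one-dimensional heat equations with memory. Romanov and Shamaev \cite{RS2} extended this to the Gurtin--Pipkin equation in the plane. For heat equations even hitting zero at a given time may be impossible \cite{GI}, \cite{HP}, \cite{SV}, and fractional equations were treated in \cite{LZ}. A positive result for a string controlled along its whole length is in \cite{RS1}. More references can be found in the survey \cite{Pa}. We know of no necessary and sufficient condition for general $A$ and $B$.

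In the first part of the paper we show that the relevant condition is that of Kalman:
\begin{equation}\label{kalman}
X\subset BU+ABU+\dots+A^nBU\qquad\text{for some }n,
\end{equation}
where the sum is taken in an extrapolation space and \emph{no closure is taken}. For bounded $A$ and $B$ this characterizes exact controllability of $\dot x=Ax+Bu$, see \cite{KR}. For unbounded $A$ it is far from necessary for null controllability of that equation; it fails for the heat and wave equations with localized controls. Memory changes this. Put
\[
\hat\Psi(\la)=\frac{\la-\int e^{\la\theta}d\mu(\theta)}{1+\hat a(\la)},
\]
and call the memory \emph{genuine} if $\hat\Psi$ is not of the form $\la+c$. We prove in Theorem \ref{thm-nec} that, for every genuine memory, \eqref{kalman} is necessary for driving all $x^0\in D(A^\infty)$ to rest. The stopping time may depend on $x^0$, and the control may even continue to act forever, with exponential growth. There is one unavoidable modification. Some kernels extinguish in finite time the free scalar equation with $A=z_0$, for a single \emph{exceptional value} $z_0\in\C$. For these kernels the left side of \eqref{kalman} is to be replaced by $(A-z_0)^kX$ for some $k$. In all cases it follows that finitely many inputs never suffice if $A$ is unbounded. Neither do controls which avoid an open set on which $A$ is a differential operator of positive order with smooth coefficients (Corollary \ref{cor-no}).

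The converse involves a scalar B\'ezout condition (B), which depends only on $a$ and $\mu$. Assume that the memory is genuine and that $a$ is locally of bounded variation for large times. Theorem \ref{thm-main} states that
\[
\text{smooth states can be driven to rest}\iff\text{(B) and the Kalman condition hold},
\]
provided that $BU+\ker A$ is not dense in $X_{-1}$. For kernels satisfying (B) no such proviso is needed. This includes every genuine scalar delay when $a=0$. It also includes, when $L=0$, every nonzero finite memory or Prony sum with $1+\hat a(0)\ne0$.

In the second part we consider kernels as in Theorem \ref{thm-main} which satisfy (B), have no exceptional value, and are such that $1+\hat a$ has a zero. We show that smooth states can be made to decay at every exponential rate if and only if they can be driven to rest (Theorem \ref{thm-stab}). If $B$ is bounded and $a$ is locally of bounded variation on $\R_+$, then \emph{all} states and histories can be driven to rest if and only if
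\[
(\zeta_1-\zeta_2A)D(A)+BU=X\qquad\text{for all }(\zeta_1,\zeta_2)\in\C^2\setminus\{0\}
\]
(Theorem \ref{thm-hautus}). For a finite memory this is the Hautus test for the characteristic operator of \cite{EHB}.

The necessity proof distinguishes two mechanisms. If $1+\hat a$ is a quotient of transforms of compactly supported distributions and $\hat\Psi$ has a pole, then $A$ must be bounded modulo the right side of \eqref{kalman}. This is an abstract form of the obstruction of \cite{IP}. We combine it with the Hautus test, extending to unbounded operators a theorem known for bounded ones, see \cite{Ta}. In the remaining cases we use Titchmarsh's convolution theorem and duality. The sufficiency proof follows the idea of removing a fictitious control by algebraic solvability, as in \cite{CL}. The use of B\'ezout identities among compactly supported distributions is familiar from the theory of delay systems, see \cite{Ya}.

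Section \ref{sec:2} collects the definitions and tools. Necessity of the Kalman condition is proved in Section \ref{sec:3}, and the characterization in Section \ref{sec:4}. Section \ref{sec:5} deals with stabilization and the Hautus test.

\medskip
\noindent{\bf Notation}\\
We fix $p\in[1,\infty)$ and $\beta$ in the resolvent set of $A$. For $j\in\Z$, $X_j$ is the space of the Sobolev tower of $A$ with norm $\|y\|_j=\|(\beta-A)^jy\|$, see \cite[Section II.5]{EN}. Thus $X_j=D(A^j)$ for $j\ge0$. We keep the letter $A$ for all the maps $X_{j+1}\to X_j$. The Fr\'echet space $X_\infty=\bigcap_jX_j$ is dense in every $X_j$. Functions on $\R_+=[0,\infty)$ are extended by zero to $\R$, and $f\in L^p_\gamma$ means that $e^{-\gamma t}f\in L^p(\R_+)$. A hat denotes the Laplace transform or its meromorphic continuation. Limits such as $\hat f\to0$ are taken as $\re\la\to+\infty$, uniformly in $\operatorname{Im}\la$.

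\section{Some background on convolution equations and Kalman spaces}\label{sec:2}

Let $\A$ be the convolution algebra of Laplace transformable distributions supported in $\R_+$. Their transforms are exactly the functions which are holomorphic and polynomially bounded on some right half-plane \cite[Chap.~VIII]{Sc}. Let $\E\subset\A$ consist of the distributions with compact support. \emph{From now on convolution in time is written as a product}, so that $1$ stands for the Dirac mass $\delta$.

For $0\ne f\in\E$ put $\sigma(f)=\max\supp f\ge0$. The Titchmarsh--Lions theorem \cite[Theorem 4.3.3]{Ho} gives
\begin{equation}\label{titch}
\sigma(fg)=\sigma(f)+\sigma(g),\qquad f,g\in\E\setminus\{0\}.
\end{equation}
If $\sigma(f)=0$, then $\hat f$ is a polynomial. Hence
\begin{equation}\label{positive}
0\ne f\in\E,\quad \hat f\to0\qquad\Longrightarrow\qquad\sigma(f)>0 .
\end{equation}

\begin{lem}\label{lem-entire}
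Let $f\in\A$ and suppose that $df\in\E$ for some nonzero $d\in\E$. Then $\hat f$ is meromorphic on $\C$. If it has no pole, then $f\in\E$.
\end{lem}
\begin{proof}
The function $\hat f=\widehat{df}/\hat d$ is a quotient of entire functions of exponential type. If it is entire, it has exponential type by Lindel\"of's theorem \cite[Chap.~I]{Lev}. It is polynomially bounded on a vertical line, so $f$ has compact support by the Paley--Wiener--Schwartz theorem \cite[Chap.~VII]{Sc}.
\end{proof}

Let $\ell$ be the image of $\mu$ under $\theta\mapsto-\theta$, and set
\begin{equation}\label{PQ}
P=\delta'-\ell,\qquad Q=\delta+a,\qquad f_\varphi(t)=\int_{[-r,-t)}\varphi(t+\theta)\,d\mu(\theta)\quad(t\ge0).
\end{equation}
If $\varphi\in L^p([-r,0],X_m)$, then $f_\varphi\in L^p([0,r],X_m)$, and $f_\varphi$ vanishes after time $r$. The problem \eqref{problem} becomes
\begin{equation}\label{conv}
(P-QA)x=\delta x^0+f_\varphi+Bu .
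\end{equation}
A \emph{trajectory from $(x^0,\varphi)$} is a pair $x\in C(\R_+,X)$, $u\in L^p_{loc}(\R_+,U)$ which satisfies \eqref{conv} in the sense of $X_{-1}$-valued distributions on $\R$. If $\varphi=0$ we speak of a trajectory from $x^0$. Under the assumptions of \cite{EHB}, $x$ is the mild solution. We shall need neither well-posedness nor admissibility of $B$.

\begin{defi}\label{def-contr}
The system is called
\begin{itemize}
\item[(i)] $m$-controllable to rest, where $m\ge0$ is an integer, if there is $T$ such that from every $(x^0,\varphi)\in X_m\times L^p([-r,0],X_m)$ there is a trajectory with $x$ and $u$ supported in $[0,T]$;
\item[(ii)] smoothly controllable to rest if from every $x^0\in X_\infty$ there is a trajectory with $x$ and $u$ compactly supported;
\item[(iii)] weakly controllable to rest if from every $x^0\in X_\infty$ there is a trajectory with $x$ compactly supported and $u\in L^p_\gamma$ for some $\gamma$.
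\end{itemize}
\end{defi}
Clearly (i) implies (ii), and (ii) implies (iii). Since $\hat a\to0$ and $\hat\ell$ is bounded for $\re\la\geq0$, the distributions in \eqref{PQ} have the following property.
\begin{itemize}
\item[{\bf(H)}] $P\in\E$, $Q$ is invertible in $\A$, and with $\Psi:=PQ^{-1}$ we have $|\hat P|\to\infty$ and $|\hat\Psi|\to\infty$.
\end{itemize}
Under (H), $P$ is not invertible in $\E$, by \eqref{titch} and \eqref{positive}. For every $z\in\C$ the distribution $P-zQ=Q(\Psi-z)$ has an inverse $s_z\in\A$. It is the solution of the free scalar equation with $A=z$. We also introduce the ideal of $\E$
\[
\I=\{d\in\E:\ Qd\in\E\}.
\]

\begin{defi}
The memory is genuine if $\hat\Psi$ is not a polynomial. A number $z_0\in\C$ is an exceptional value if $s_{z_0}\in\E$.
\end{defi}
For \eqref{PQ} we have $\hat\Psi(\la)/\la\to1$, so this agrees with the introduction. If $a=0$, the memory is genuine unless $\mu$ is concentrated at $0$. If $L=0$, it is genuine unless $a(t)=-ce^{-ct}$ for some $c\in\C$.

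\begin{lem}\label{lem-exc}
Assume {\rm(H)}, let $z_0$ be exceptional, and put $s=s_{z_0}$ and $W=Qs$. Then $W\in\E$, $\hat s\to0$, $\hat W\to0$, and
\[
\sigma(W)>0,\qquad\sigma(s)\le\sigma(W),\qquad\Psi\notin\E .
\]
There is no other exceptional value, and $\I$ contains no nonzero $d$ with $\sigma(d)=0$.
\end{lem}
\begin{proof}
We have $Ps=1+z_0W$, and $z_0\ne0$ because $P$ is not invertible in $\E$. Hence $W\in\E$. From $W=(\Psi-z_0)^{-1}$ we get $\hat W\to0$, and then $\hat s\to0$. By \eqref{positive}, $\sigma(W)>0$. Now \eqref{titch} gives $\sigma(P)+\sigma(s)=\sigma(W)$, and it shows that $W$ has no inverse in $\E$. So $\Psi\notin\E$.

If $z_1\ne z_0$ were also exceptional, with $W_1=Qs_{z_1}$, then $W-W_1=(z_0-z_1)WW_1$ would contradict \eqref{titch}. Finally, if $d\in\I$ and $\sigma(d)=0$, then $(Pd-z_0Qd)s=d$ gives $\sigma(s)=0$, contrary to \eqref{positive}.
\end{proof}

\begin{example}\label{ex-exc}
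We call $a$ \emph{elementary} if it coincides for large $t$ with an exponential polynomial. Finite memories and Prony sums are elementary. In this case $\I$ contains a differential operator, so there is no exceptional value.

Exceptional values do occur. Let $L=0$, let $s(t)=(1-t)_+^3$, and let $s_1,s_2$ be its first two classical derivatives on $\R_+$. By a Neumann series, $Q=(1-s_2/3)(1+s_1)^{-1}$ has the form $\delta+a$ with $a\in L^1_\gamma$ for large $\gamma$. One checks that $(P+3Q)s=1$. Thus the scalar system with $A=-3$ and $B=0$ comes to rest by itself.
\end{example}

The \emph{Kalman spaces} of the pair $(A,B)$ are
\[
\K_n=\sum_{j=0}^nA^jBU\subset X_{-n-1},\qquad
|w|_n=\inf\Big\{\sum_{j=0}^n\|u_j\|:\ w=\sum_{j=0}^nA^jBu_j\Big\}.
\]
They are Banach spaces, continuously embedded in $X_{-n-1}$. Both the inclusion and $A$ map $\K_n$ contractively into $\K_{n+1}$. By the \emph{Kalman condition} we mean:
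\begin{itemize}
\item[{\bf(K)}] $\pi(A)X\subset\K_n$ for some $n$, where $\pi=1$ if there is no exceptional value, and $\pi(z)=(z-z_0)^k$ for some $k\ge0$ if $z_0$ is exceptional.
\end{itemize}

Suppose that vectors $v,v'$ have been attached, not necessarily linearly, to each $y\in X$. We write $v\equiv v'$ if there are $n$ and $C$, independent of $y$, such that $v-v'\in\K_n$ and $|v-v'|_n\le C\|y\|$. This relation is transitive and is preserved when a polynomial in $A$ is applied to both sides.

\begin{lem}\label{lem-fa}
{\rm(i)} Let $Y_j$, $j\in\N$, be Banach spaces and let $R_j\in\Lin(Y_j,X)$ satisfy $X_\infty\subset\bigcup_jR_jY_j$. Then there are $j,m,C$ such that every $y\in X_m$ equals $R_je$ for some $e$ with $\|e\|\le C\|y\|_m$.

{\rm(ii)} Let $\pi$ be a polynomial. Suppose that to each $y\in X$ one can attach $y'\in X$ with $\|y'\|\le\frac12\|y\|$ and $\pi(A)y\equiv\pi(A)y'$. Then $\pi(A)X\subset\K_n$ for some $n$.
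\end{lem}
\begin{proof}
(i) The projections of the Fr\'echet spaces $\{(e,y)\in Y_j\times X_\infty:R_je=y\}$ cover $X_\infty$. One of these projections has nonmeagre range, so it is onto and open. This gives the assertion for $y\in X_\infty$. A general $y\in X_m$ is a sum $\sum y_i$ with $y_i\in X_\infty$ and $\sum\|y_i\|_m\le2\|y\|_m$.

(ii) Put $y_0=y$ and $y_{i+1}=y_i'$. The series $\sum_i\pi(A)(y_i-y_{i+1})$ converges absolutely in a fixed $\K_n$, and its sum is $\pi(A)y$.
\end{proof}

We also use the following lifting theorem of Leiterer \cite{Le}, see \cite[Theorem 3.2.1]{LN}.

\begin{theorem}\label{thm-leit}
Let $Y,Z$ be Banach spaces and let $F:\C\to\Lin(Y,Z)$ be holomorphic, with $F(z)$ onto for every $z$. For every entire $g:\C\to Z$ there is an entire $f:\C\to Y$ with $F(z)f(z)=g(z)$ for all $z$.
\end{theorem}

\section{Necessity of the Kalman condition}\label{sec:3}

In this section $P$ and $Q$ are any distributions satisfying (H), and we consider \eqref{conv} with $f_\varphi=0$.

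Suppose that the system is weakly controllable to rest. For $T,\gamma\in\N$, the triples $(x^0,x,u)$ which satisfy \eqref{conv} with $\supp x\subset[0,T]$ and $u\in L^p_\gamma$ form a Banach space. By Lemma \ref{lem-fa}(i) there are $m,T,\gamma,C_0$ such that to each $y\in X$ we can attach a trajectory with
\begin{equation}\label{uniform}
x^0=(\beta-A)^{-m}y,\qquad\supp x\subset[0,T],\qquad\|x\|_\infty+\|u\|_{L^p_\gamma}\le C_0\|y\|.
\end{equation}
For $F\in\A$, a locally integrable vector-valued function $g$ on $\R_+$ and $\phi\in C_c^\infty(\R)$, we have
\begin{equation}\label{pairing}
\langle Fg,\phi\rangle=\int_0^\infty\langle F,\phi(t+\cdot)\rangle\,g(t)\,dt .
\end{equation}
The scalar factor is smooth and vanishes for large $t$. In particular $A^jB\langle Fu,\phi\rangle\equiv0$ for fixed $j$, $F$ and $\phi$.

We begin with two classes of kernels for which no information about poles is needed. The second contains all pure delay equations.

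\begin{prop}\label{prop-titch}
Assume that $\I=\{0\}$, or that $\Psi\in\E$ and $\sigma(\Psi)>0$. If the system is weakly controllable to rest, then $X\subset\K_n$ for some $n$.
\end{prop}
\begin{proof}
Take $N=m$ in the first case. In the second case take $N$ with $(N-m)\sigma(\Psi)>T$. The equation can be written as $\Psi x=Ax+Q^{-1}(\delta x^0+Bu)$. By induction,
\[
\Psi^{i+1}x=A^{i+1}x+\sum_{j=0}^i\Psi^{i-j}Q^{-1}A^j(\delta x^0+Bu),\qquad i\ge0 .
\]
We test the $i$-th identity with $\phi_i\in C_c^\infty(T,\infty)$ and sum over $0\le i\le N$. The terms $A^{i+1}x$ disappear, and we obtain
\begin{equation}\label{moment}
\int_0^T\chi(t)x(t)\,dt\equiv\sum_{j=0}^Nc_jA^jx^0,
\end{equation}
where
\[
\chi(t)=\sum_{i=0}^N\langle\Psi^{i+1},\phi_i(t+\cdot)\rangle,\qquad
c_j=\sum_{i=j}^N\langle\Psi^{i-j}Q^{-1},\phi_i\rangle .
\]
Let $V\subset C[0,T]\times\C^{N+1}$ be the linear space of all pairs $(\chi,c)$ obtained in this way. Let $c^0$ be the vector of coefficients of $(\beta-z)^m$, completed by zeros. We claim that $(0,c^0)\in\overline V$.

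Consider a continuous functional which annihilates $V$. It is given by a measure $f_0$ on $[0,T]$ and numbers $\alpha_j$ such that $\int\chi\,df_0=\sum\alpha_jc_j$ on $V$. This means that the distributions
\[
f_{i+1}=\Psi^{i+1}f_0-\sum_{j=0}^i\alpha_j\Psi^{i-j}Q^{-1},\qquad0\le i\le N,
\]
are supported in $[0,T]$. They satisfy
\begin{equation}\label{chain}
Qf_{i+1}=Pf_i-\alpha_i,\qquad0\le i\le N .
\end{equation}
Since $P$ is not invertible in $\E$, we have $f_{i+1}\ne0$ whenever $(f_i,\alpha_i)\ne(0,0)$.

Suppose that $\alpha_j\ne0$ for some $j\le m$. Then $f_{j+1},\dots,f_{N+1}$ are all nonzero. By \eqref{chain} they belong to $\I$, which is impossible in the first case. In the second case, \eqref{chain} gives $Pf_{i+1}=\Psi(Pf_i-\alpha_i)$. For $i>j$ the distributions $Pf_i$ and $Pf_i-\alpha_i$ are nonzero and differ only at the origin, so $\sigma$ takes the same value on them. By \eqref{titch}, $\sigma(f_{i+1})=\sigma(f_i)+\sigma(\Psi)$. Hence $\sigma(f_{N+1})\ge(N-j)\sigma(\Psi)>T$, again a contradiction. Thus $\alpha_0=\dots=\alpha_m=0$, and the claim follows from the Hahn--Banach theorem.

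The projection of $V$ to $\C^{N+1}$ has closed range, and on this range it has a bounded linear right inverse. We can therefore correct an approximating sequence and find $(\chi,c^0)\in V$ with $TC_0\|\chi\|_\infty\le\frac12$. For this pair \eqref{moment} says that $y\equiv y'$, where $y'=\int_0^T\chi x\,dt$ and $\|y'\|\le\frac12\|y\|$. Lemma \ref{lem-fa}(ii) concludes the proof.
\end{proof}

For the other kernels we use the conditions
\begin{align}
&X_{-1}\subset X+\K_n\quad\text{for some }n,\tag{H$_\infty$}\label{Hinf}\\
&X_{-1}=(z-A)X+BU.\tag{H$_z$}\label{Hz}
\end{align}
The second is the Hautus test at $z\in\C$. The first plays the role of a Hautus test at infinity.

\begin{lem}\label{lem-local}
Let $\I\ne\{0\}$, $\la_0\in\C$ and $m\ge0$. Suppose that for every $x^0\in X_m$ there are, near $\la_0$, a holomorphic $X$-valued function $w$ and a meromorphic $U$-valued function $v$ with
\begin{equation}\label{local}
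\big(\hat P(\la)-\hat Q(\la)A\big)w(\la)=x^0+Bv(\la).
\end{equation}
\begin{itemize}
\item[(i)] If $\hat\Psi$ has a pole at $\la_0$, then \eqref{Hinf} holds.
\item[(ii)] If $\hat P-z\hat Q$ vanishes at $\la_0$, then \eqref{Hz} holds.
\end{itemize}
\end{lem}
\begin{proof}
(i) Let $h=1/\hat\Psi$ vanish to order $\kappa\ge1$ at $\la_0$, and put $\zeta=\hat Qw$. Then $\zeta=h(x^0+Bv)+hA\zeta$, and so
\[
\zeta=\sum_{j=0}^{N-1}h^{j+1}A^j(x^0+Bv)+h^NA^N\zeta .
\]
Fix $N\ge m+2$ so large that $h^N\hat Q$ vanishes to order greater than $\kappa(m+2)$. We compare the Laurent coefficients of order $\kappa(m+2)$. The last term contributes nothing, the terms containing $v$ contribute an element of $\K_{N-1}$, and the left side contributes an element of $X$. The coefficient of $h^{j+1}$ is zero for $j>m+1$ and nonzero for $j=m+1$. Since $A^jx^0\in X$ for $j\le m$, we get $A^{m+1}x^0\in X+\K_{N-1}$. Hence $X_{-1}=(\beta-A)^{m+1}X_m\subset X+\K_{N-1}$.

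(ii) We have $x^0=(\hat P-z\hat Q)w+(z-A)\hat Qw-Bv$. Taking the Laurent coefficient of order zero gives $X_m\subset(z-A)X+BU$. Moreover, division of polynomials shows that $(\beta-A)^{m+1}x^0\in(\beta-z)^{m+1}x^0+(z-A)X$ for $x^0\in X_m$.
\end{proof}

If \eqref{Hinf} holds, the open mapping theorem provides $\varrho\ge1$ such that every $e\in X$ admits a decomposition
\begin{equation}\label{bdd1}
Ae=e'+w,\qquad\|e'\|+|w|_n\le\varrho\|e\| .
\end{equation}
Repeating this, we get constants $C_j$ and decompositions
\begin{equation}\label{bdd}
A^je=e^{(j)}+w_j,\qquad\|e^{(j)}\|\le\varrho^j\|e\|,\qquad|w_j|_{n+j}\le C_j\|e\| .
\end{equation}

\begin{prop}\label{prop-glue}
If \eqref{Hinf} holds and \eqref{Hz} holds for every $z\in\C$, then $X\subset\K_n$ for some $n$.
\end{prop}
\begin{proof}
By Theorem \ref{thm-leit}, for each $y\in X$ there are entire functions $w$ and $v$, with values in $X$ and $U$, such that $(z-A)w(z)-Bv(z)=y$. Consider the Banach space of triples $(y,w,v)$ which solve this equation with $y\in X$ and with $w,v$ bounded and holomorphic on the disc $|z|<2\varrho$. It projects onto $X$. Hence there is $M$ such that for every $y$ we can choose $w$ and $v$ bounded by $M\|y\|$ on this disc.

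The Taylor coefficients satisfy $y=-Aw_0-Bv_0$ and $w_{j-1}=Aw_j+Bv_j$ for $j\geq1$. Therefore
\[
y=-A^{N+1}w_N-\sum_{j=0}^NA^jBv_j,\qquad\|w_j\|,\|v_j\|\le M(2\varrho)^{-j}\|y\| .
\]
By \eqref{bdd}, $y\equiv y'$ with $\|y'\|\le M\varrho2^{-N}\|y\|$. Fix $N$ large and apply Lemma \ref{lem-fa}(ii).
\end{proof}

Lemma \ref{lem-local} gives no information at an exceptional value. There we argue with supports once more.

\begin{prop}\label{prop-exc}
Let $z_0$ be exceptional. If the system is weakly controllable to rest and \eqref{Hinf} holds, then $(A-z_0)^kX\subset\K_n$ for some $k$ and $n$.
\end{prop}
\begin{proof}
Let $s$ and $W$ be as in Lemma \ref{lem-exc} and put $A_0=A-z_0$. Multiplying \eqref{conv} by $s$ gives $x=s(\delta x^0+Bu)+WA_0x$. Hence
\[
x=\sum_{j=0}^kW^jsA_0^j(\delta x^0+Bu)+W^{k+1}A_0^{k+1}x .
\]
Choose $k\ge1$ with $\tau:=(k-1)\sigma(W)+\sigma(s)\ge T$, and test with $\phi\in C_c^\infty(\tau,\infty)$. The left side disappears, and so do the terms $W^jsA_0^jx^0$ with $j<k$. We obtain
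\begin{equation}\label{moment2}
cA_0^kx^0\equiv-A_0^{k+1}\int_0^T\chi(t)x(t)\,dt,
\end{equation}
where $c=\langle W^ks,\phi\rangle$ and $\chi(t)=\langle W^{k+1},\phi(t+\cdot)\rangle$.

We claim that one can have $c=1$ with $\|\chi\|_{C[0,T]}$ arbitrarily small. Otherwise $|c|\le C\|\chi\|_{C[0,T]}$ for all $\phi$. The Hahn--Banach theorem then gives a measure $f$ on $[0,T]$ such that $W^k(s-Wf)$ vanishes on $(\tau,\infty)$. If $g=s-Wf$ were nonzero, \eqref{titch} would give $\sigma(g)\le\sigma(s)-\sigma(W)\le0$. This contradicts \eqref{positive}, because $\hat g\to0$. Thus $s=Qsf$, so that $Qf=1$ and $\Psi=Pf\in\E$. This contradicts Lemma \ref{lem-exc} and proves the claim.

Take $c=1$ and apply $(\beta-A)^m$ to \eqref{moment2}. By \eqref{bdd},
\[
-(\beta-A)^mA_0\int_0^T\chi x\,dt\equiv y',\qquad\|y'\|\le C_1\|\chi\|_{C[0,T]}\|y\|,
\]
with $C_1$ independent of $\chi$. Hence $A_0^ky\equiv A_0^ky'$. We take $\chi$ small and use Lemma \ref{lem-fa}(ii).
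\end{proof}

We can now put the cases together.

\begin{theorem}\label{thm-nec}
Assume {\rm(H)} and that the memory is genuine. If the system is weakly controllable to rest, then {\rm(K)} and \eqref{Hinf} hold.
\end{theorem}
\begin{proof}
If $\Psi\in\E$, then $\sigma(\Psi)>0$ because the memory is genuine. So if $\I=\{0\}$ or $\Psi\in\E$, Proposition \ref{prop-titch} gives $X\subset\K_n$, and then $X_{-1}\subset\K_{n+1}$.

Now let $\Psi\notin\E$ and $0\ne d\in\I$. After convolution with a test function we may assume that $d$ is smooth. For a trajectory as in \eqref{uniform}, the function
\[
B(du)=Pd\,x-Qd\,Ax-d\,x^0
\]
is supported in some interval $[0,T']$. Let $\tilde u$ be equal to $du$ on $[0,T']$ and to zero elsewhere. Then $B\tilde u=B(du)$. We take Laplace transforms and divide by $\hat d$. This gives \eqref{local} near every $\la_0\in\C$, with $w=\hat x$ and $v=\hat{\tilde u}/\hat d$.

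Since $(Qd)\Psi=Pd$ and $\Psi\notin\E$, the function $\hat\Psi$ has a pole by Lemma \ref{lem-entire}. So \eqref{Hinf} holds by Lemma \ref{lem-local}(i). If there is an exceptional value, Proposition \ref{prop-exc} yields (K). Otherwise, for each $z\in\C$ we have $(Pd-zQd)s_z=d$ and $s_z\notin\E$. By Lemma \ref{lem-entire}, $\hat s_z$ has a pole, that is,
\begin{equation}\label{haszero}
\hat P-z\hat Q\ \text{ has a zero in }\C .
\end{equation}
Lemma \ref{lem-local}(ii) gives \eqref{Hz} for all $z$, and Proposition \ref{prop-glue} yields (K).
\end{proof}

Below we identify the dual of $X_{-1}$ with $D(A^*)$.

\begin{cor}\label{cor-no}
Assume {\rm(H)} and that the memory is genuine. The system is not weakly controllable to rest in either of the following cases:
\begin{itemize}
\item[(i)] $A$ is unbounded and $\dim U<\infty$;
\item[(ii)] there is a subspace $V\subset D(A^*)$ with $A^*V\subset V$ and $B^*V=\{0\}$ on which $A^*$ is unbounded.
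\end{itemize}
\end{cor}
\begin{proof}
We show that \eqref{Hinf} fails. In case (i) it would imply that the embedding $X\to X_{-1}$ has a range of finite codimension, hence a closed range. Then $X=X_{-1}$ and $A$ is bounded. In case (ii), every $x^*\in V$ extends continuously to all the spaces $X_{-j}$ and annihilates all the $\K_n$. So \eqref{bdd1} would give $\|A^*x^*\|\le\varrho\|x^*\|$ on $V$.
\end{proof}

For instance, let $X$ be an $L^2$-space and let $A$ act on a nonempty open set $O$ as a differential operator of positive order with smooth coefficients. If the control acts outside $O$, in the interior or on the boundary, then (ii) holds with $V=C_c^\infty(O)$. The type of the equation plays no role. For the Stokes operator one takes the divergence-free test fields.

\begin{remark}\label{rem-scope}
(i) Hypothesis (H) covers more than \eqref{problem}. It holds for the Gurtin--Pipkin equation studied in \cite{IP} and \cite{RS2}, where $P=\delta'$ and $Q=a$, if $a$ is locally absolutely continuous on $\R_+$, $a(0)\ne0$ and $a'\in L^1_\gamma$. It also holds for the viscoelastic equation, where $P=\delta''$, $Q=\delta+a$ and $x^0$ is the initial velocity.

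(ii) Condition (K) does not change if $X$ is replaced by $X_{-1}$. So it remains necessary if the states are only required to be continuous in $X_{-1}$. For a delayed input $\sum_{i=1}^NB_iu(t-r_i)$ it is necessary with $B=[B_1,\dots,B_N]$.

(iii) The delay has to be scalar. If $(A_0,B_0)$ is any null controllable pair, the system
\[
\dot x_1(t)=A_0x_1(t)+x_2(t-r)+B_0u_1(t),\qquad\dot x_2(t)=A_0x_2(t)+B_0u_2(t)
\]
is driven to rest by stopping first $x_2$ and then $x_1$.
\end{remark}

\section{Characterization of controllability to rest}\label{sec:4}

We return to the problem \eqref{problem}, so that $P$ and $Q$ are given by \eqref{PQ}. From now on we assume:
\begin{itemize}
\item[{\bf(V)}] $a$ is locally of bounded variation on $[t_0,\infty)$ for some $t_0\ge0$.
\end{itemize}
This holds for the kernels of \cite{EHB}, and it allows a singularity at the origin. The B\'ezout condition is:
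\begin{itemize}
\item[{\bf(B)}] there are compactly supported $\xi,\eta\in L^1(\R_+)$ with $P\xi+Q\eta=1$ and $Q\xi\in\E$.
\end{itemize}
Note that then $\xi,\eta\in\I$.

\begin{example}\label{ex-B}
If $a=0$, then (B) holds for every $\mu$. Take $\xi(t)=(1-t)_+$ on $\R_+$ and $\eta=1-P\xi$.

If $L=0$ and $a$ is elementary, then (B) holds if and only if $0$ is not a zero of $\hat Q=1+\hat a$. Necessity is clear from $\la\hat\xi+\hat Q\hat\eta=1$. Conversely, $1/\hat Q$ is holomorphic at $0$ and at the finitely many poles of $\hat Q$. Choose $\eta\in C_c^\infty(0,\infty)$ such that $\hat\eta-1/\hat Q$ vanishes to high order at these points, and let $\xi(t)=1-\int_0^t(Q\eta)(s)\,ds$. Then $\hat Q\hat\eta$, $\hat\xi$ and $\hat Q\hat\xi$ are entire, and Lemma \ref{lem-entire} applies to each in turn.

In general (B) forces $\hat a$ to be meromorphic on $\C$. So it fails for $a(t)=t^{-1/2}e^{-t}$.
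\end{example}

Under (V) and (B) there is a compactly supported function $b$ of bounded variation such that
\begin{equation}\label{d0}
d_0:=1-b\in\I .
\end{equation}
Indeed, write $Q=Q_1+a_2$, where $a_2$ is the part of $a$ on $[t_0,\infty)$, so that $Q_1\in\E$. Then $P\xi+Q_1\eta=1-a_2\eta$ belongs to $\I$, and we take $b=a_2\eta$.

The first step towards sufficiency is an identity in the polynomial ring $\E[z]$.

\begin{lem}\label{lem-identity}
Assume {\rm(V)} and {\rm(B)}. Let $\pi$ be a polynomial of the form allowed in {\rm(K)} and let $n,M\ge1$. There are $F\in\I[z]$ and $G_\xi,G_\eta\in\E[z]$ such that
\begin{equation}\label{identity}
1=(P-zQ)F+\pi\cdot\big((Q\xi)^nG_\xi+(Q\eta)^nG_\eta\big).
\end{equation}
The coefficients of $F$ can be chosen continuous on $\R_+$ and of bounded variation, and those of $G_\xi$ and $G_\eta$ in $C^M(\R)$.
\end{lem}
\begin{proof}
The set $J=(P-zQ)\I[z]$ is an ideal of $\E[z]$. By (B), $1=zQ\xi+Q\eta$ modulo $J$. Taking the power $2n$, we see that modulo $J$ the element $1$ is a combination of $(Q\xi)^n$ and $(Q\eta)^n$. If $z_0$ is exceptional, then $s\in\I$ and $(P-zQ)s=1-(z-z_0)W$, so that also $1=W^k(z-z_0)^k$ modulo $J$. Multiplying these congruences, we obtain \eqref{identity} with some $F^0\in\I[z]$ and $G^0_\xi,G^0_\eta\in\E[z]$.

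It remains to regularize. Let $h_0(t)=(1-t)_+$ on $\R_+$ and let $h=h_0d_0\in\I$. The function $h$ is continuous on $\R_+$ and of bounded variation. We have $Ph_0=1-b_0$ with $b_0$ of bounded variation, and $Qd_0$ is a finite measure. Therefore
\[
E:=1-(P-zQ)h=(b_0+b-b_0b)+z\,(Qd_0)h_0
\]
has compactly supported coefficients of bounded variation. The convolution of $N$ such functions has a measure as its $N$-th derivative. So the coefficients of $E^N$ lie in $C^{N-2}(\R)$. For large $N$ the polynomials
\[
F=h\sum_{j=0}^{N-1}E^j+E^NF^0,\qquad G_\xi=E^NG_\xi^0,\qquad G_\eta=E^NG^0_\eta
\]
have all the required properties.
\end{proof}

Call a distribution $g$ \emph{removable} if $g=(P-QA)x-Bu$ for some compactly supported $x\in C(\R_+,X)$ and $u\in L^p(\R_+,U)$. Removable distributions form a linear space. For a Banach space $Y$ put
\[
\Src_\tau(Y)=\{\delta y+f:\ y\in Y,\ f\in L^p([0,\tau],Y)\}.
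\]
A bounded surjection $Y\to Z$ induces a surjection $L^p([0,\tau],Y)\to L^p([0,\tau],Z)$: one lifts simple functions by the open mapping theorem and sums a series. Hence it also maps $\Src_\tau(Y)$ onto $\Src_\tau(Z)$.

\begin{lem}\label{lem-remove}
Let $d\in\I$ and $n\ge1$. There is $M$ with the following property. If $G\in\E\cap C^M(\R)$ and $g\in\Src_\tau(X\cap\K_n)$, then $G(Qd)^ng$ is removable, with $x$ and $u$ supported in an interval which does not depend on $g$.
\end{lem}
\begin{proof}
Let $Y$ be the Banach space of all $(u_0,\dots,u_n)\in U^{n+1}$ with $\sum A^jBu_j\in X$, under the graph norm. Put $y_i=\sum_{j=i}^nA^{j-i}Bu_j$ and $y_{n+1}=0$. Then
\begin{equation}\label{kchain}
y_i=Ay_{i+1}+Bu_i,\qquad0\le i\le n .
\end{equation}
If $e\in X_{-j}$ with $j\ge1$ and $Ae\in X_{-1}$, then $(\beta-A)e\in X_{-j}$, so $e\in X_{-j+1}$. Repeating this gives $e\in X$. Starting from $y_0\in X$, we thus deduce from \eqref{kchain} that all $y_i$ lie in $X$. By the closed graph theorem they depend boundedly on the element of $Y$.

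The map $y_0:Y\to X\cap\K_n$ is onto. Lifting $g$, we find $y_i\in\Src_\tau(X)$ and $u_i\in\Src_\tau(U)$ which satisfy \eqref{kchain} with $y_0=g$. A telescoping sum gives
\[
(Qd)^ng=-(P-QA)\,d\sum_{i=1}^n(Pd)^{i-1}(Qd)^{n-i}y_i+B\sum_{i=0}^n(Pd)^i(Qd)^{n-i}u_i .
\]
The coefficients $d(Pd)^{i-1}(Qd)^{n-i}$ and $(Pd)^i(Qd)^{n-i}$ are finitely many elements of $\E$. If $M$ exceeds their orders, multiplication by $G$ turns them into continuous functions with compact support.
\end{proof}

We come to the main result of the paper.

\begin{theorem}\label{thm-main}
Let the memory in \eqref{problem} be genuine and let $a$ satisfy {\rm(V)}. Assume that {\rm(B)} holds or that $BU+\ker A$ is not dense in $X_{-1}$. Then the following assertions are equivalent:
\begin{itemize}
\item[(i)] the system is smoothly controllable to rest;
\item[(ii)] the system is $m$-controllable to rest for some $m$;
\item[(iii)] the kernels satisfy {\rm(B)} and the pair $(A,B)$ satisfies {\rm(K)}.
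\end{itemize}
If {\rm(B)} holds, they are also equivalent to weak controllability to rest.
\end{theorem}
\begin{proof}
Clearly (ii) implies (i). By Theorem \ref{thm-nec}, weak controllability to rest implies (K). To see that (i) implies (iii), it remains to derive (B) when $BU+\ker A$ is not dense. Choose a nonzero $x^*\in(X_{-1})^*$ which vanishes on this space, and $x^0\in X_\infty$ with $x^*(x^0)=1$. Let $(x,u)$ be a compactly supported trajectory from $x^0$, and put
\[
\xi(t)=x^*(x(t)),\qquad\eta(t)=-x^*(Ax(t)).
\]
Applying $x^*$ to \eqref{conv} gives $P\xi+Q\eta=1$. Moreover $A(Qx)=Px-\delta x^0-Bu$ has compact support. So $(Qx)(t)\in\ker A$ for large $t$, and $Q\xi=x^*(Qx)$ belongs to $\E$.

Now assume (iii), with $\pi(A)X\subset\K_n$, $n\ge1$ and $k=\deg\pi$. By the closed graph theorem $\pi(A)$ maps $X_k$ boundedly into $X\cap\K_n$. Let $M$ be as in Lemma \ref{lem-remove} for both $d=\xi$ and $d=\eta$. Let $F=\sum F_jz^j$ and $G_d=\sum G_{d,j}z^j$ be given by Lemma \ref{lem-identity}, and choose $m$ greater than $\deg F$, $k+\deg G_\xi$ and $k+\deg G_\eta$.

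Given $(x^0,\varphi)\in X_m\times L^p([-r,0],X_m)$, put $g=\delta x^0+f_\varphi\in\Src_r(X_m)$. We substitute $A$ for $z$ in \eqref{identity} and apply the result to $g$:
\[
g=(P-QA)\sum_jF_jA^jg+\sum_{d=\xi,\eta}\ \sum_jG_{d,j}(Qd)^n\,\pi(A)A^jg .
\]
The function $\sum_jF_jA^jg$ is continuous from $\R_+$ to $X$ and has compact support. The other terms are removable by Lemma \ref{lem-remove}, since $\pi(A)A^jg\in\Src_r(X\cap\K_n)$. Hence $g$ is removable, with supports in an interval independent of the data. This is (ii).
\end{proof}

\begin{remark}
For a genuine memory satisfying (V), Theorems \ref{thm-nec} and \ref{thm-main} decide smooth controllability to rest except in one situation, namely when (K) holds, (B) fails and $BU+\ker A$ is dense in $X_{-1}$. We make no claim there.
\end{remark}

\begin{example}
Let $X=L^2(\Omega)^2$, $U=L^2(\Omega)$, $A(y_1,y_2)=(\Delta y_1,\,y_1+\Delta y_2)$ with the Dirichlet Laplacian, and $Bu=(u,0)$. Then $X_1\subset\K_1$, hence $X\subset\K_2$. So one control drives the smooth states of both equations to rest, for all genuine memories which satisfy (V) and (B).
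\end{example}

\begin{example}\label{ex-torus}
Consider a linearized Jeffreys fluid on the torus $\mathbb T^2=(\R/2\pi\Z)^2$. Here $X$ is the space of divergence-free $L^2$-fields with mean zero, $A=\Delta$, $L=0$, and $a(t)=c_1e^{-c_2t}$ with $c_1,c_2>0$. Let the force have the fixed direction $(1,\alpha)$ with $\alpha\in\R$. That is, $Bu$ is the orthogonal projection on $X$ of $u\cdot(1,\alpha)$, for $u\in L^2(\mathbb T^2)$.

In the Fourier bases indexed by $\nu\in\Z^2\setminus\{0\}$, the operators $A$ and $B$ act by $-|\nu|^2$ and $(\alpha\nu_1-\nu_2)/|\nu|$. Hence $X\subset\K_n$ if and only if
\[
\inf_\nu|\nu|^{2n-1}|\alpha\nu_1-\nu_2|>0 .
\]
By Examples \ref{ex-exc} and \ref{ex-B} and Theorem \ref{thm-main}, the fluid is smoothly controllable to rest if and only if $\alpha$ is irrational and not a Liouville number.
\end{example}

\section{Stabilization and the Hautus test}\label{sec:5}

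In this section we assume:
\begin{itemize}
\item[{\bf(Z)}] (V) and (B) hold, there is no exceptional value, and $\hat Q$ has a zero $\la_0\in\C$.
\end{itemize}
By (B), $\hat P(\la_0)\ne0$. So $\la_0$ is a pole of $\hat\Psi$ and the memory is genuine. As in the proof of Theorem \ref{thm-nec}, \eqref{haszero} holds for every $z\in\C$.

Condition (Z) is satisfied if $L=0$, $a\ne0$ is elementary and $0$ is not a zero of $1+\hat a$. In view of Examples \ref{ex-exc} and \ref{ex-B}, only the existence of $\la_0$ needs proof. Take $d\in\I$ with $\sigma(d)=0$, so that $(Qd)Q^{-1}=d$. If $\hat Q$ had no zero, Lemma \ref{lem-entire} and \eqref{titch} would show that $1/\hat Q$ is a polynomial. As it tends to $1$, we would get $a=0$.

We say that the rate $\omega\in\R$ is \emph{attainable} if from every $x^0\in X_\infty$ there is a trajectory for which $e^{\omega t}x(t)$ is bounded and $e^{\omega t}u(t)$ belongs to $L^p(\R_+,U)$.

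\begin{theorem}\label{thm-stab}
Assume {\rm(Z)}.
\begin{itemize}
\item[(i)] If some rate $\omega>-\re\la_0$ is attainable, then \eqref{Hinf} holds. In particular no such rate is attainable in the two cases of Corollary \ref{cor-no}.
\item[(ii)] All rates are attainable if and only if $X\subset\K_n$ for some $n$, that is, if and only if the system is smoothly controllable to rest.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\omega$ be attainable. The trajectories which decay at this rate form a Banach space. By Lemma \ref{lem-fa}(i) there is $m$ such that one of them starts from each $x^0\in X_m$. Their transforms $\hat x$ and $\hat u$ are holomorphic for $\re\la>-\omega$, and by analytic continuation they satisfy \eqref{local} in this half-plane. Now (i) follows from Lemma \ref{lem-local}(i).

If all rates are attainable, then \eqref{haszero} and Lemma \ref{lem-local}(ii) also give \eqref{Hz} for every $z$. So $X\subset\K_n$ by Proposition \ref{prop-glue}. By Theorem \ref{thm-main} this inclusion implies smooth controllability to rest, which in turn makes all rates attainable.
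\end{proof}

Theorem \ref{thm-main} allows a finite loss of derivatives. For bounded control operators we now determine when there is no loss.

\begin{theorem}\label{thm-hautus}
Assume {\rm(Z)}. Let $a$ be locally of bounded variation on $\R_+$ and let $B\in\Lin(U,X)$. Then the following assertions are equivalent:
\begin{itemize}
\item[(i)] from every $x^0\in X$ there is a trajectory with $x$ and $u$ compactly supported;
\item[(ii)] the system is $0$-controllable to rest;
\item[(iii)] $D(A)+BU=X$, and $(z-A)D(A)+BU=X$ for all $z\in\C$.
\end{itemize}
If $a$ has compact support, they are also equivalent to
\begin{equation}\label{hautus}
\big(\la-(1+\hat a(\la))A-Le^{\la\cdot}\big)D(A)+BU=X\qquad\text{for all }\la\in\C .
\end{equation}
\end{theorem}
\begin{proof}
Clearly (ii) implies (i). Assume (i). Then \eqref{local} holds with $m=0$ and with the entire functions $w=\hat x$ and $v=\hat u$. On a punctured neighbourhood of $\la_0$ it shows that $A\hat x$ is holomorphic with values in $X$. So $\hat x$ is holomorphic there with values in $X_1$, and Cauchy's formula gives $\hat x(\la_0)\in X_1$. Evaluating \eqref{local} at $\la_0$ we find
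\[
x^0=\hat P(\la_0)\hat x(\la_0)-B\hat u(\la_0)\in D(A)+BU .
\]
Next, \eqref{haszero} and Lemma \ref{lem-local}(ii) give \eqref{Hz} for all $z$. If $y=(z-A)e+Bv$ with $y,e\in X$, then $Ae\in X$ and so $e\in D(A)$. This proves (iii).

Assume (iii). Then $X_{-1}=(\beta-A)(X_1+BU)\subset X+\K_1$. Also $X_{-1}=(z-A)X+X=(z-A)X+BU$ for every $z$. By Proposition \ref{prop-glue}, $X\subset\K_n$ for some $n\geq 1$. Take $F$, $G_\xi$ and $G_\eta$ as in the proof of Theorem \ref{thm-main}, with $\pi=1$.

We first show that every $g\in L^p([0,\tau],X)$ is removable. Put $g_0=g$. Using the surjection $(e,v)\mapsto e+Bv$ from $X_1\times U$ onto $X$, we write successively
\[
g_j=e_j+Bv_j,\qquad g_{j+1}:=Ae_j,
\]
with $e_j\in L^p([0,\tau],X_1)$ and $v_j\in L^p([0,\tau],U)$. We apply to \eqref{identity} the $\E$-linear map which sends $z^j$ to $g_j$, and obtain
\[
g=(P-QA)\sum_jF_je_j+B\sum_j(PF_j)v_j+\sum_{d=\xi,\eta}\ \sum_jG_{d,j}(Qd)^ng_j .
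\]
The functions $F_je_j$ are continuous. The $PF_j$ are finite measures, so the functions $(PF_j)v_j$ belong to $L^p$. The last sum is removable by Lemma \ref{lem-remove}. Thus $g$ is removable, with supports in an interval which depends on $\tau$ but not on $g$.

It remains to treat $\delta x^0$ for $x^0\in X$. Let $w(t)=(1-t)_+S(t)x^0$ for $t\ge0$. Then $Aw=w'-\delta x^0+f_1$, where $f_1$ equals $S(\cdot)x^0$ on $[0,1]$ and zero elsewhere. Consequently
\[
(P-QA)w=\delta x^0+f_2,\qquad f_2=-\ell w-a'w+ax^0-Qf_1 .
\]
The distributional derivative $a'$ on $\R$ is a locally finite measure, so $f_2$ is a locally bounded $X$-valued function. Multiplying by $d_0=1-b$ from \eqref{d0} we get
\[
(P-QA)(d_0w)=\delta x^0+f_3,
\]
with $f_3$ locally bounded in $X$. The left side equals $(Pd_0)w-(Qd_0)Aw$, so it is supported in a compact interval independent of $x^0$. Also $d_0w$ is continuous on $\R_+$ and supported in a fixed compact interval. By the previous step $f_\varphi-f_3$ is removable for every $\varphi\in L^p([-r,0],X)$. Hence so is $\delta x^0+f_\varphi$, in a time independent of the data. This is (ii).

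Finally, let $a$ have compact support. The entire functions $\hat P$ and $\hat Q$ have no common zero, by (B). Their quotient takes every value on the Riemann sphere, by (Z) and \eqref{haszero}. So \eqref{hautus} is a restatement of (iii).
\end{proof}

\begin{remark}
(i) If $A$ has compact resolvent, the condition $D(A)+BU=X$ forces $BU$ to be closed and of finite codimension, because a compact perturbation of a surjection has such a range. The fluid of Example \ref{ex-torus} is therefore never $0$-controllable to rest. So the loss of derivatives in Theorem \ref{thm-main} cannot be avoided.

(ii) The zero of $\hat Q$ is needed both for Theorem \ref{thm-stab}(ii) and for the test \eqref{hautus}. Let $X\ne\{0\}$, $S(1)=0$, $a=0$, $B=0$ and $Lx_t=x(t-1)$. The spectrum of $A$ is empty, so \eqref{hautus} holds. The solution from $x^0$ equals $\frac{(t-j)^j}{j!}S(t-j)x^0$ on $[j,j+1]$, so all rates are attainable. Yet (K) fails. For a class of pure delay systems whose rapid stabilizability is that of the delay-free system, see \cite{MWY}.
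\end{remark}

\end{document}
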